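\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\def\mc{\mathcal}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{\LARGE \bf A Short Proof of the Negative Imaginary State Feedback Equivalence Theorem for Relative Degree One or Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
This paper gives a short proof of a theorem of Shi, Petersen and Vladimirov: a square linear system of relative degree one or two, with no zero at the origin, admits a state feedback that makes it minimal and negative imaginary (NI) exactly when it is controllable and weakly minimum phase. A Gramian normalization of the internal dynamics makes the closed loop observable, so that no perturbation of the feedback is needed. One explicit control law serves both relative degrees, and one inequality shows that the closed loop is asymptotically stable and NI. The NI lemma is used only for necessity.
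\end{abstract}

\begin{keywords}
Negative imaginary systems, feedback equivalence, minimal realization, controllability Gramian.
\end{keywords}

\section{INTRODUCTION}
Negative imaginary (NI) systems \cite{lanzon2008,petersen2010,xiong2010} describe, among other things, flexible structures whose force inputs are paired with position outputs. Their stability under positive feedback can be decided from DC gains, under suitable strictness and feedthrough assumptions. They may also have relative degree two, which positive real (PR) systems cannot. It is therefore useful to know which systems can be made NI by feedback.

The corresponding question for PR and passive systems was studied in \cite{kokotovic1989,saberi1990,byrnes1991}. For NI systems, Shi, Petersen and Vladimirov \cite{shi2021} proved the following. A square linear system of relative degree one or two with no zero at the origin can be made minimal and NI by state feedback precisely when it is controllable and weakly minimum phase. Their proof treats each relative degree separately. In each case a free matrix in the feedback is chosen from a constraint set so as to obtain observability. A block solution of the NI lemma is then constructed and checked with Schur complements. The arXiv version of \cite{shi2024} follows the same plan for mixed relative degrees. The shortest related argument known to us is the storage function construction in \cite{shi2022}, which covers a class of nonlinear systems. It gives a dissipation inequality but does not address minimality, and its feedback can produce an unobservable closed loop (see Section~\ref{sec:example}).

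In this paper, minimality is obtained from a choice of coordinates. We write the internal dynamics as $\dot\xi=F\xi+H\dot y$ and scale the controllability Gramian of their asymptotically stable part to the identity. In suitable coordinates of this kind, an eigenvector of $F$ in the kernel of $H^T$ is also an eigenvector of $F^T$, which controllability forbids. The plain feedback term $-H^T\xi$ then gives a minimal closed loop, whose NI property can be read from the definition. The free matrix, the block solution and its Schur complements all disappear, as do the separate arguments for the two relative degrees and for systems without internal dynamics.

Several ingredients are borrowed. The shifted state $\xi$ is implicit in the storage functions of \cite{shi2021} and explicit in \cite{shi2022}. The control law has the same form as the one in \cite{shi2022}, whose coupling term follows the passivation designs of \cite{kokotovic1989,saberi1990}. The spectral splitting of $F$ is used in \cite{shi2021}. Coordinates with identity Gramian are the classical input-normal coordinates \cite{moore1981}, and their link between controllability and observability is familiar from all-pass realizations \cite{glover1984}. The necessity proof is a shortened form of the zero dynamics argument in \cite{byrnes1991,shi2021}. Our contribution is the use of this normalization to settle minimality, together with the direct verification of the NI property.

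Section~\ref{sec:pre} states the published results that we use. Section~\ref{sec:main} contains the whole proof, with the choice of coordinates in Lemma~\ref{lem:coordinates} and the main result in Theorem~\ref{thm:main}. An example is worked out in Section~\ref{sec:example}, and Section~\ref{sec:conclusion} closes the paper.

\textbf{Notation}: State-space and feedback matrices are real, while eigenvectors may be complex. We write $M^T$ for the transpose, $M^*$ for the conjugate transpose, $\mathfrak R[\cdot]$ for the real part and $\|\cdot\|$ for the Euclidean norm. Inequalities between Hermitian matrices refer to definiteness. A matrix is Hurwitz if all of its eigenvalues have negative real parts. Blocks of dimension zero are allowed, and conditions on them hold vacuously.

\section{PRELIMINARIES}\label{sec:pre}

\begin{definition}(Negative Imaginary Systems)\cite{xiong2010}\label{def:NI}
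Let $R(s)$ be square, proper and real-rational. It is called NI when:

1. none of its poles lies at $s=0$ or in $\mathfrak R[s]>0$;

2. $j[R(j\omega)-R(j\omega)^*]\geq 0$ whenever $\omega>0$ and $j\omega$ is not a pole;

3. each pole $j\omega_0$ with $\omega_0>0$ is simple, and $\lim_{s\to j\omega_0}(s-j\omega_0)jR(s)$ is Hermitian positive semidefinite.
\end{definition}

\begin{lemma}(NI Lemma, Necessity Part)\cite{xiong2010}\label{lem:NI}
If $(A,B,C)$ is minimal and $C(sI-A)^{-1}B$ is NI, then $A$ is nonsingular and some $Y=Y^T>0$ satisfies
\begin{equation*}
AY+YA^T\leq 0,\qquad B=-AYC^T.
\end{equation*}
\end{lemma}

\begin{definition}(Lyapunov Stability)\cite{hespanha2018}
A square matrix $F$ is Lyapunov stable if all solutions of $\dot z=Fz$ are bounded for $t\geq0$. Equivalently, its eigenvalues have nonpositive real parts and those on the imaginary axis are semisimple.
\end{definition}

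\begin{lemma}(Eigenvector Tests)\cite{hespanha2018}\label{lem:PBH}
A pair $(F,H)$ is controllable exactly when $H^T\phi\neq0$ for every eigenvector $\phi$ of $F^T$. A pair $(F,L)$ is observable exactly when $L\phi\neq 0$ for every eigenvector $\phi$ of $F$.
\end{lemma}

\begin{lemma}(Controllability Gramian)\cite{hespanha2018}\label{lem:Gramian}
If $F$ is Hurwitz and $(F,H)$ is controllable, then $FW+WF^T=-HH^T$ has a unique solution $W$, and $W=W^T>0$.
\end{lemma}

\section{STATE FEEDBACK EQUIVALENCE TO A NEGATIVE IMAGINARY SYSTEM}\label{sec:main}
We study the system
\begin{equation}\label{eq:plant}
\dot x=\mc Ax+\mc Bu,\qquad y=\mc Cx,
\end{equation}
with $x\in\mathbb R^n$ and $u,y\in\mathbb R^p$. It has a \emph{zero at the origin} if the matrix $\left[\begin{smallmatrix}\mc A&\mc B\\ \mc C&0\end{smallmatrix}\right]$ is singular.

\begin{definition}(NI State Feedback Equivalence)\cite{shi2021}
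We call (\ref{eq:plant}) state feedback equivalent to an NI system if, for some control law $u=K_xx+K_vv$ with $v\in\mathbb R^p$, the realization
\begin{equation}\label{eq:ABC}
(A,B,C)=(\mc A+\mc BK_x,\ \mc BK_v,\ \mc C)
\end{equation}
is minimal and $R(s)=C(sI-A)^{-1}B$ is NI.
\end{definition}

\begin{definition}(Relative Degree)\cite{saberi1990}
The relative degree of (\ref{eq:plant}) is $r$ if $\mc C\mc A^i\mc B=0$ for $0\leq i<r-1$ and $\Gamma:=\mc C\mc A^{r-1}\mc B$ is nonsingular.
\end{definition}

\subsection{Normal Form}
Let $r\in\{1,2\}$. Since $\Gamma$ is nonsingular, $\mc B$ and $\mc C$ have rank $p$, and the rows of $\mc C\mc A^{r-1}$ span a complement of the left kernel of $\mc B$. If $r=1$, let the rows of $\mc C_z$ be a basis of this kernel. If $r=2$, the rows of $\mc C$ lie in the kernel, and we let the rows of $\mc C_z$ complete them to a basis. Then $z=\mc C_zx$ and $y^{(i)}=\mc C\mc A^ix$, $0\leq i<r$, are state coordinates. As $\mc C_z\mc B=0$, the system reads
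\begin{subequations}\label{eq:normal}
\begin{align}
\dot z&=Fz+G_1y+G_2\dot y,\label{eq:internal}\\
y^{(r)}&=\mc C\mc A^rx+\Gamma u,\label{eq:external}
\end{align}
\end{subequations}
with $G_2=0$ if $r=1$. The matrix $F$ is called $A_{11}$ in \cite{shi2021}.

The trajectories with $y\equiv0$ are obtained by taking any solution of the \emph{zero dynamics} $\dot z=Fz$, setting the other coordinates to zero and applying $u=-\Gamma^{-1}\mc C\mc A^rx$. The constant ones are the solutions of $\mc Ax+\mc Bu=0$, $\mc Cx=0$. Hence (\ref{eq:plant}) has no zero at the origin if and only if $\det F\neq0$.

\begin{definition}(Weakly Minimum Phase)\cite{saberi1990,byrnes1991}
We call (\ref{eq:plant}) weakly minimum phase when $F$ is Lyapunov stable.
\end{definition}

\subsection{Coordinates for the Internal Dynamics}
The next lemma is what will make the closed loop minimal.

\begin{lemma}\label{lem:coordinates}
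Suppose $F$ is Lyapunov stable and $(F,H)$ is controllable. Then, after a real change of basis $(F,H)\mapsto(SFS^{-1},SH)$,
\begin{equation}\label{eq:good}
F+F^T\leq0\quad\textnormal{and}\quad(F,H^T)\ \textnormal{is observable}.
\end{equation}
\end{lemma}
\begin{proof}
By the real Jordan form, we may assume that
\begin{equation*}
F=\begin{bmatrix}F_a&0\\0&F_b\end{bmatrix},\qquad H=\begin{bmatrix}H_a\\H_b\end{bmatrix},
\end{equation*}
with $F_a$ skew-symmetric and $F_b$ Hurwitz. The pair $(F_b,H_b)$ inherits controllability, so it has a Gramian $W>0$ by Lemma~\ref{lem:Gramian}. The further change of basis $S=\mathrm{diag}(I,W^{-1/2})$ turns this Gramian into $I$, so that
\begin{equation}\label{eq:sym}
F+F^T=-\begin{bmatrix}0&0\\0&H_bH_b^T\end{bmatrix}\leq0.
\end{equation}

Let $F\phi=\lambda\phi$ and $H^T\phi=0$, where $\phi$ has blocks $\phi_a$ and $\phi_b$. One of these blocks vanishes, because the spectra of $F_a$ and $F_b$ are disjoint. In either case $H_b^T\phi_b=0$, and (\ref{eq:sym}) gives $F^T\phi=-F\phi=-\lambda\phi$. Since $(F,H)$ is controllable, Lemma~\ref{lem:PBH} forces $\phi=0$. Hence $(F,H^T)$ is observable.
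\end{proof}

\subsection{Main Theorem}
We can now prove Theorem~1 of \cite{shi2021}.

\begin{theorem}\label{thm:main}
Let the system (\ref{eq:plant}) have relative degree $r\in\{1,2\}$ and no zero at the origin. The following are equivalent:

1. the system is controllable and weakly minimum phase;

2. the system is state feedback equivalent to an NI system.

\noindent When they hold, the minimal NI closed loop can be chosen with $A$ Hurwitz.
\end{theorem}
\begin{proof}
\textbf{Sufficiency} ($1\Rightarrow2$). Replace the coordinate $z$ by $\xi=z+F^{-1}G_1y$. With $H=G_2+F^{-1}G_1$, equation (\ref{eq:internal}) becomes $\dot\xi=F\xi+H\dot y$. Since (\ref{eq:plant}) is controllable, $\xi$ can be steered from zero to any value, and it is driven only through $\dot y$. Thus $(F,H)$ is controllable, and by Lemma~\ref{lem:coordinates} we may choose the basis for $\xi$ so that (\ref{eq:good}) holds.

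The polynomial $d(s)=1+s+(r-1)s^2$ is monic of degree $r$, so $d(\frac{d}{dt})y=\mc C\,d(\mc A)x+\Gamma u$. The state feedback
\begin{equation}\label{eq:law}
u=\Gamma^{-1}\left(v-\mc C\,d(\mc A)x-H^T\xi\right)
\end{equation}
therefore gives the closed loop
\begin{equation}\label{eq:closed}
\dot\xi=F\xi+H\dot y,\qquad d(\tfrac{d}{dt})y+H^T\xi=v.
\end{equation}

This system is controllable because $K_v=\Gamma^{-1}$ is nonsingular. If $v\equiv0$ and $y\equiv0$, then $\dot\xi=F\xi$ and $H^T\xi\equiv0$. By (\ref{eq:good}), $\xi\equiv0$, and so $x\equiv0$. The closed loop is thus observable, and hence minimal.

To check Definition~\ref{def:NI}, let $\mathfrak R[s]\geq0$ and let complex vectors $x,v$ satisfy $(sI-A)x=Bv$, with $A,B$ as in (\ref{eq:ABC}). Write $\xi$ and $y$ for the corresponding coordinates of $x$. Since $e^{st}x$ is a trajectory with input $e^{st}v$, (\ref{eq:closed}) gives
\begin{equation}\label{eq:phasor}
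(sI-F)\xi=sHy,\qquad d(s)y+H^T\xi=v.
\end{equation}
Consequently,
\begin{align}
\mathfrak R[(sy)^*v]&=\mathfrak R[\bar s\,d(s)]\,\|y\|^2+\mathfrak R[\xi^*(\bar sI-F^T)\xi]\notag\\
&\geq|s|^2\|y\|^2,\label{eq:key}
\end{align}
because $\bar s\,d(s)=\bar s+|s|^2+(r-1)|s|^2s$ and $F+F^T\leq0$.

First take $v=0$. If $s\neq0$, then $y=0$ by (\ref{eq:key}). If $s=0$, then (\ref{eq:phasor}) and $\det F\neq0$ give $\xi=0$, and again $y=0$. Observability now yields $x=0$. Hence $A$ is Hurwitz, and Conditions 1 and 3 hold.

Next take $s=j\omega$ with $\omega>0$, any $v\in\mathbb C^p$ and $x=(j\omega I-A)^{-1}Bv$. Then $y=R(j\omega)v$, and (\ref{eq:key}) gives
\begin{equation*}
\omega\,v^*j[R(j\omega)-R(j\omega)^*]v=2\,\mathfrak R[(j\omega y)^*v]\geq0,
\end{equation*}
which is Condition 2.

\textbf{Necessity} ($2\Rightarrow1$). Let (\ref{eq:ABC}) be minimal and NI, and take $Y$ from Lemma~\ref{lem:NI}. The matrix $\mc BK_v=-AYC^T$ has rank $p$, so $K_v$ is nonsingular. The open and closed loops therefore have the same state trajectories. In particular, (\ref{eq:plant}) is controllable.

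Put $e=Y^{-1}x-C^Tv$, so that $\dot x=AYe$. Along every trajectory,
\begin{equation*}
\frac{d}{dt}\left(\tfrac12x^TY^{-1}x\right)-v^T\dot y=e^T\dot x=e^TAYe\leq0.
\end{equation*}
Each solution of $\dot z=Fz$ is part of a trajectory with $y\equiv0$. On that trajectory $x^TY^{-1}x$ is nonincreasing, so $z$ is bounded for $t\geq0$. Hence $F$ is Lyapunov stable.
\end{proof}

The same argument shows that the assumption on the zeros cannot be dropped.

\begin{corollary}\label{cor:zero}
If (\ref{eq:plant}) has relative degree one or two and is state feedback equivalent to an NI system, then it has no zero at the origin.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:NI}, $A$ is nonsingular and $-CA^{-1}B=CYC^T>0$. Hence the left side of
\begin{equation*}
\begin{bmatrix}A&B\\C&0\end{bmatrix}=\begin{bmatrix}\mc A&\mc B\\ \mc C&0\end{bmatrix}\begin{bmatrix}I&0\\K_x&K_v\end{bmatrix}
\end{equation*}
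is nonsingular, and so is each factor on the right.
\end{proof}

\begin{remark}\label{rem:formula}
No matrix square root is needed to compute (\ref{eq:law}). In any basis with $F=\mathrm{diag}(F_a,F_b)$, $F_a$ skew-symmetric and $F_b$ Hurwitz, the term $H^T\xi$ is to be replaced by
\begin{equation*}
H_a^T\xi_a+H_b^TW^{-1}\xi_b,
\end{equation*}
where $F_bW+WF_b^T=-H_bH_b^T$.
\end{remark}

\section{ILLUSTRATIVE EXAMPLE}\label{sec:example}
Take the sixth-order system of relative degree two
\begin{equation*}
\dot\xi=\begin{bmatrix}0&1&0&0\\-1&0&0&0\\0&0&-1&1\\0&0&0&-1\end{bmatrix}\xi+\begin{bmatrix}0\\1\\0\\1\end{bmatrix}\dot y,\qquad\ddot y=u.
\end{equation*}
It is controllable and weakly minimum phase, with zeros $\pm j,-1,-1$. Here $F+F^T\leq0$ holds already, so the feedback $u=v-y-\dot y-\xi_2-\xi_4$ gives $\dot V\leq v\dot y$ for $V=\frac12(\|\xi\|^2+y^2+\dot y^2)$. This is an instance of the construction in \cite{shi2022}, applied with $z=\xi-Hy$. However, $\xi_3$ is unobservable in this closed loop. A storage function alone therefore does not prove Theorem~\ref{thm:main}.

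The Gramian of the Hurwitz block gives
\begin{equation*}
W=\frac14\begin{bmatrix}1&1\\1&2\end{bmatrix},\qquad H_b^TW^{-1}=\begin{bmatrix}-4&4\end{bmatrix}.
\end{equation*}
By Remark~\ref{rem:formula}, the control law (\ref{eq:law}) is
\begin{equation*}
u=v-y-\dot y-\xi_2+4\xi_3-4\xi_4.
\end{equation*}
It yields
\begin{equation*}
\frac1{R(s)}=s^2+s+1+\frac{s^2}{s^2+1}+\frac{4s^2}{(s+1)^2},
\end{equation*}
that is,
\begin{equation*}
R(s)=\frac{(s^2+1)(s+1)^2}{s^6+3s^5+10s^4+8s^3+10s^2+3s+1}.
\end{equation*}
The denominator equals $8$ at $s=-1$ and $\mp2j$ at $s=\pm j$. There is no cancellation, so the closed loop is minimal. For $\omega>0$ with $\omega\neq1$, the imaginary part of $1/R(j\omega)$ is $\omega+8\omega^3/(1+\omega^2)^2>0$, in agreement with the NI property.

\section{CONCLUSION AND FUTURE WORK}\label{sec:conclusion}
We have reproved the main theorem of \cite{shi2021} under its original assumptions: relative degree one or two and no zero at the origin. Sufficiency rests on the normalization (\ref{eq:sym}), which gives minimality, and on the inequality (\ref{eq:key}), which gives asymptotic stability and the NI property. The strongly strict NI and robust stabilization results of \cite{shi2021} have not been treated here.

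Corollary~\ref{cor:zero} relies on Definition~\ref{def:NI}, which excludes poles at the origin. It would be of interest to find an equally short treatment for definitions that admit such poles. Another question is whether Lemma~\ref{lem:coordinates} has a counterpart that gives zero-state observability for the nonlinear systems of \cite{shi2022}.

\end{document}
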